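\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\rm rms}}
\newcommand{\loss}{\mathcal L}

\title{Sharp Stability of the Kronecker-Core Decomposition\\ and Minimax Optimality of Core Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kronecker-core decomposition splits the covariance of a $p_1\times p_2$ random matrix into a separable part and a core. The decomposition is known to be smooth, and the empirical Bayes estimator that shrinks the sample core is known to be consistent in fixed dimension. These facts say little about the large matrices for which the method was designed. In this article we show that the separable part is a globally Lipschitz function of the covariance in the Thompson metric, with best constant $p_1$ if $p_1=p_2$ and $2\min(p_1,p_2)-1$ otherwise. For normal populations with well-conditioned cores, we then prove a finite-sample oracle inequality for the core shrinkage estimator. It requires only a sample size of order $p_1/p_2+p_2/p_1$, and it is matched by a minimax lower bound at every degree of separability. Over these populations the estimator is therefore uniformly consistent whenever any estimator is. Near the separable model, when estimating the core is the dominant source of error, it also attains the exact minimax constant.
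\end{abstract}

\section{Introduction}

When each of $n$ observations is a $p_1\times p_2$ matrix, the covariance $\Sigma$ of the $p=p_1p_2$ entries is often too large to be estimated well by the sample covariance $S$. One remedy is to assume that $\Sigma$ is separable, that is, a Kronecker product of a row factor and a column factor. This removes most of the parameters, but it leaves a persistent bias if the assumption is false.

\citet{hmz} gave a way to move between these two options. Their Kronecker-core decomposition (KCD) represents $\Sigma$ by a separable matrix $k(\Sigma)$ and a core $c(\Sigma)$, which equals the identity exactly when $\Sigma$ is separable. Their core shrinkage estimator (CSE) averages $S$ and $k(S)$, with a weight chosen by marginal likelihood. They proved that the KCD is a homeomorphism (their Proposition 5), and used this to show that the CSE is consistent (their Proposition 6). Both results are qualitative and hold the dimension fixed. In particular, they do not distinguish the CSE from $S$, and the advantage of the CSE was demonstrated numerically.

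More has since been learned about the decomposition. \citet{sung} showed that it is a diffeomorphism and computed its differential. For separable normal populations, \citet{franks} bounded the error of $k(S)$ optimally up to logarithmic factors, and \citet{hecheng} removed the logarithms. Less is known without separability. \citet{sunghoff} proved convergence of $k(S)$ when $p_1$ and $p_2$ are of order $\sqrt n$ and the core is a low-rank perturbation of a multiple of the identity. \citet{masak} take high-dimensional convergence of $k(S)$ as an assumption and leave its proof open. We know of no high-dimensional guarantee for the CSE itself.

In this article we replace both results of \citet{hmz} with sharp quantitative ones. Section 2 shows that $k$ is globally Lipschitz and finds the best constant for every $p_1$ and $p_2$. Section 3 shows that, for normal populations with well-conditioned cores, the standardized squared error of the CSE is at most of order
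\[
\min\left(\tau^2,\frac pn\right)+\frac{p_1^2+p_2^2}{np},
\qquad\text{where } \tau^2=\Vert c(\Sigma)-I_p\Vert_F^2/p .
\]
There is no restriction on $p/n$ or on $k(\Sigma)$. No estimator has a better worst-case rate, even one that is given the bound $\tau$. Along the way we obtain the operator-norm rate of $k(S)$ for non-separable populations, without logarithmic factors. Section 4 describes what remains open, and an appendix contains the proofs.

\section{Stability of the Kronecker-core decomposition}

\subsection{Kronecker covariances and cores}

Write $\mathcal S_p^+$ for the positive definite $p\times p$ matrices, $\preceq$ for the Loewner order and $\Vert\cdot\Vert$ for the operator norm. For a $d\times d$ matrix $M$, put $\ntr M=\tr M/d$ and $\rms{M}=\Vert M\Vert_F/\sqrt d$.

We use the following facts from \citet[Section 2]{hmz}. Let $Y$ be a mean-zero $p_1\times p_2$ matrix whose vectorization has covariance $\Sigma\in\mathcal S_p^+$. The \emph{Kronecker covariance} $k(\Sigma)$ is the unique minimizer of $\log|K|+\tr(K^{-1}\Sigma)$ over separable $K\in\mathcal S_p^+$. It equals $\Sigma_2\otimes\Sigma_1$ if and only if
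\begin{equation}\label{eq:k}
\Sigma_1=\E[Y\Sigma_2^{-1}Y^\top]/p_2,\qquad \Sigma_2=\E[Y^\top\Sigma_1^{-1}Y]/p_1 .
\end{equation}
The function $k$ maps diagonal matrices to diagonal matrices. It is equivariant: $k(H\Sigma H^\top)=Hk(\Sigma)H^\top$ for nonsingular $H=H_2\otimes H_1$. If such an $H$ satisfies $HH^\top=k(\Sigma)$, then $H^{-1}\Sigma H^{-\top}$ is a \emph{core} of $\Sigma$. The cores of $\Sigma$ are orthogonally similar to one another, and each has trace $p$ and Kronecker covariance $I$. We let $c(\Sigma)$ be the core given by the symmetric square root.

For a sample from a continuous distribution with $n>p_1/p_2+p_2/p_1+1$, the minimizer $k(S)$ exists uniquely with probability one, even if $S$ is singular \citep{st}. By geodesic convexity, any solution of the sample version of (\ref{eq:k}) gives this minimizer \citep{wiesel}.

\subsection{A global Lipschitz bound}

Since $k$ is equivariant, it is natural to measure perturbations in relative terms. The Thompson distance $d_T(\Sigma,\Sigma')$ is the least $\delta$ for which $e^{-\delta}\Sigma\preceq\Sigma'\preceq e^\delta\Sigma$. It is unchanged when the same congruence is applied to both matrices. Smoothness makes $k$ Lipschitz on compact sets, but leaves open whether its sensitivity is unbounded as the core approaches singularity. Our first result determines the worst case exactly. Let
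\[
\Lambda=\begin{cases}p_1&\text{if }p_1=p_2,\\ 2\min(p_1,p_2)-1&\text{if }p_1\neq p_2.\end{cases}
\]

\begin{proposition}\label{prop:lip}
Let $\Sigma,\Sigma'\in\mathcal S_p^+$ and $\delta=d_T(\Sigma,\Sigma')$.
\begin{enumerate}
\item $d_T(k(\Sigma),k(\Sigma'))\le\Lambda\delta$. For every $(p_1,p_2)$, no smaller constant is valid for all $\Sigma,\Sigma'$.
\item If $c(\Sigma)\succeq I/\kappa$ and $\delta\le1/(4\kappa)$, then $d_T(k(\Sigma),k(\Sigma'))\le4\kappa\delta$.
\end{enumerate}
\end{proposition}

The proof chooses bases in which the problem becomes one of rescaling the rows and columns of a positive array. Reductions of this kind were used by \citet{rama}. The derivative of the rescaling is a weighted least-squares projection, and such projections are bounded uniformly in the weights \citep{stewart}. We find the exact bound by examining cuts of a bipartite graph. Item 2 uses a familiar contraction argument for positive arrays. Related stability bounds for scaling problems, under non-degeneracy conditions, appear in \citet{soh} and \citet{deli}.

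The core inherits this stability:

\begin{corollary}\label{cor:core}
If $\delta=d_T(\Sigma,\Sigma')$ and $C$ is a core of $\Sigma$, then $\Sigma'$ has a core $C'$ with $\Vert C'-C\Vert\le(e^{(\Lambda+1)\delta}-1)\Vert C\Vert$. The ordered eigenvalues of $C$ and $C'$ agree to within a factor $e^{(\Lambda+1)\delta}$.
\end{corollary}

\section{Adaptivity of core shrinkage}

\subsection{Uniform consistency}

Let $\hat K=k(S)$ and $\hat C=c(S)$. The CSE of \citet{hmz} is
\[
\hat\Sigma=(1-\hat w)S+\hat w\hat K,\qquad \hat w=\hat m/(\hat m+n),
\]
where $\hat m$ is any maximizer over $m\in(0,\infty]$ of
\begin{equation}\label{eq:L}
L(m)=\frac{\Gamma_p((m+p+1+n)/2)}{\Gamma_p((m+p+1)/2)}\,m^{-np/2}\,\bigl|I+n\hat C/m\bigr|^{-(m+p+1+n)/2}.
\end{equation}
Up to a constant factor, this is the marginal likelihood under an inverse-Wishart prior with mean $\hat K$ and $m+p+1$ degrees of freedom. The value at $m=\infty$ is defined as a limit and corresponds to $\hat w=1$. We assess an estimate $\tilde\Sigma$ by the loss
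\[
\loss(\tilde\Sigma,\Sigma)=\rms{K^{-1/2}(\tilde\Sigma-\Sigma)K^{-1/2}}^2,\qquad K=k(\Sigma),
\]
which is invariant under row and column transformations. Put $\gamma=(p+1)/n$ and $\hat\tau=\rms{\hat C-I}$. We begin with a deterministic statement.

\begin{proposition}\label{prop:det}
Let $n\ge p$, $S,\Sigma\in\mathcal S_p^+$ and $\delta=d_T(S,\Sigma)$. Then $\hat w\hat\tau^2\le2\gamma\Vert\hat C\Vert^2$, and
\[
\loss(\hat\Sigma,\Sigma)^{1/2}\le\sqrt p\,(e^\delta-1)+p\,e^{\Lambda\delta}\sqrt{2\gamma}.
\]
\end{proposition}

This contains Proposition 6 of \citet{hmz}. Indeed, if $p$ is fixed and $S\to\Sigma$ in probability, then $\hat\Sigma\to\Sigma$, and $\hat w=O_P(1/n)$ unless $\Sigma$ is separable. For normal samples the law of $\delta$ does not depend on $\Sigma$, so the loss is $O_P(1/n)$ uniformly over all of $\mathcal S_p^+$.

\subsection{The target and the weight in high dimensions}

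From now on $S=\sum_{i=1}^n y_iy_i^\top/n$, where the $y_i={\rm vec}(Y_i)$ are independent $N_p(0,\Sigma)$ vectors. Write $K=k(\Sigma)$, $C=c(\Sigma)$ and
\[
\tau=\rms{C-I},\qquad \epsilon^2=\frac{p_1^2+p_2^2}{np}=\frac{p_1/p_2+p_2/p_1}{n}.
\]
For $\kappa>1$, let $\Theta(\kappa)=\{\Sigma: I/\kappa\preceq c(\Sigma)\preceq\kappa I\}$. This class places no restriction on $K$. Its members satisfy $\tau^2=\ntr C^2-1\le\kappa-1$.

In Propositions \ref{prop:mle}--\ref{prop:oracle}, $\alpha\in(0,1)$ is arbitrary, and $A$ and $\epsilon_0$ are positive constants that depend only on $(\kappa,\alpha)$. The condition $\epsilon\le\epsilon_0$ asks that $n$ be a sufficiently large multiple of $p_1/p_2+p_2/p_1$, which is the order of the sample size needed for $\hat K$ to exist. For square matrices it asks only that $n$ exceed a constant.

\begin{proposition}\label{prop:mle}
If $\Sigma\in\Theta(\kappa)$ and $\epsilon\le\epsilon_0$, then $d_T(\hat K,K)\le A\epsilon$ with probability at least $1-\alpha$.
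\end{proposition}

For separable $\Sigma$ this rate is due to \citet{hecheng}, who also showed that it is optimal. Thus misspecification within $\Theta(\kappa)$ costs only a constant factor. When $\Vert K\Vert$ is bounded, this also verifies Assumption (A4) of \citet{masak} for normal populations in $\Theta(\kappa)$. We borrow from He and Cheng the idea of applying Gaussian concentration to a Lipschitz extension of a constrained estimator. They locate the mean of that extension by rotational symmetry, which a general core does not have. We use instead a truncated version of the iteration of \citet{dut}, whose population counterpart contracts in two different norms.

Proposition \ref{prop:det} prevents the CSE from shrinking too much. The next result prevents it from shrinking too little.

\begin{proposition}\label{prop:weight}
If $\Sigma\in\Theta(\kappa)$ and $\epsilon\le\epsilon_0$, then with probability at least $1-\alpha$,
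\[
1-\hat w\le A\left(\tau^2/\gamma+\epsilon/\sqrt\gamma\right).
\]
\end{proposition}

The proof controls every stationary point of $L$, so unimodality is not needed.

\subsection{Oracle and minimax comparisons}

An oracle who knew $K$ could use $(1-w)S+wK$, which has expected loss $(1-w)^2(\gamma+\tau^2/n)+w^2\tau^2$. As in \citet{lw}, we take the best choice of $w$ as a benchmark. To within a factor $1+\kappa/p$, its expected loss is
\[
\rho=\frac{\tau^2\gamma}{\tau^2+\gamma},
\]
which lies between $\min(\tau^2,\gamma)/2$ and $\min(\tau^2,\gamma)$. Empirical Bayes linear shrinkage of covariance matrices goes back at least to \citet{haff}, and \citet{hn} observed that the marginal likelihood weight is often close to the best one. Our main statistical result proves a statement of this kind for the CSE.

\begin{proposition}\label{prop:oracle}
Let $\Sigma\in\Theta(\kappa)$.
\begin{enumerate}
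\item If $\epsilon\le\epsilon_0$, then $\loss(\hat\Sigma,\Sigma)\le A(\rho+\epsilon^2)$ with probability at least $1-\alpha$.
\item Consider a sequence of $(n,p_1,p_2,\Sigma)$ with $\kappa$ fixed and $\epsilon^2=o(\rho)$. If $\tau^2/\gamma\to0$, or $\tau^2/\gamma\to\infty$, or $\Vert C-I\Vert\to0$, then $\loss(\hat\Sigma,\Sigma)/\rho\to1$ in probability.
\end{enumerate}
\end{proposition}

We next compare the CSE with arbitrary estimators. For this purpose regard $\tau$ as a radius, define $\rho$ from it as above, and let
\[
\Theta(\kappa,\tau)=\{\Sigma\in\Theta(\kappa):\rms{c(\Sigma)-I}\le\tau\},\qquad 0\le\tau^2\le\kappa .
\]
Fix $\alpha\in(0,1/2)$. Let $R$ be the infimum of those $r$ for which some estimator satisfies $\Pr(\loss>r)\le\alpha$ throughout $\Theta(\kappa,\tau)$. This estimator may depend on $\kappa$ and $\tau$. Let $\hat R$ be the corresponding infimum for the CSE, which uses neither.

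\begin{proposition}\label{prop:minimax} \
\begin{enumerate}
\item There is a constant $a>0$, depending only on $(\kappa,\alpha)$, such that $R\ge a(\rho+\epsilon^2)$ whenever $\epsilon\le1$. Hence $\hat R\le(A/a)R$ whenever $\epsilon\le\epsilon_0$.
\item Along any sequence with $\kappa\to1$, $\tau=o(\kappa-1)$ and $\epsilon^2=o(\rho)$, both $R/\rho$ and $\hat R/\rho$ tend to one.
\end{enumerate}
\end{proposition}

In particular, we can say exactly when the CSE is consistent.

\begin{corollary}\label{cor:iff}
Fix $\kappa>1$ and take any sequence of $(n,p_1,p_2,\tau)$. The following are equivalent:
\begin{enumerate}
\item The loss of some estimator tends to zero in probability, uniformly over $\Theta(\kappa,\tau)$.
\item $\epsilon\to0$ and $\min(\tau^2,p/n)\to0$.
\item The loss of the CSE tends to zero in probability, uniformly over $\Theta(\kappa,\tau)$.
\end{enumerate}
\end{corollary}

\section{Discussion}

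The two terms of the rate $\rho+\epsilon^2$ correspond to the two parts of the KCD. Estimating the Kronecker covariance costs $\epsilon^2$, whether or not the population is separable. The core costs the smaller of the price of ignoring it and the price of estimating it without structure, and marginal likelihood makes this choice automatically.

Propositions \ref{prop:lip} and \ref{prop:det} make no distributional assumptions. The later results use normality and two-sided bounds on the spectrum of the core, and they concern quantiles of the loss rather than its mean. They do not cover cores with diverging spikes, for which the structured estimator of \citet{sung} may be more suitable. We have also not determined the leading constant when $\tau^2$ is comparable to $\gamma$ and $\Vert C-I\Vert$ does not vanish, or when $\epsilon^2$ is not negligible relative to $\rho$.

\appendix
\section*{Proofs}

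\begin{proof}[Proof of Proposition \ref{prop:lip}]
Identify a diagonal $p\times p$ matrix with a $p_1\times p_2$ array. Call an array \emph{balanced} if all of its row and column averages equal one. By (\ref{eq:k}), the diagonal of a core is balanced, and a positive balanced array is a core.

After a separable congruence we may assume that $k(\Sigma)=I$ and that $k(\Sigma')$ is diagonal. By the previous paragraph and equivariance, replacing $\Sigma$ and $\Sigma'$ with their diagonals changes neither Kronecker covariance. It does not increase $\delta$, and it preserves the lower bound in item 2. So it suffices to treat arrays $\Sigma=(M_{ij})$ and $\Sigma'=(M_{ij}e^{\delta E_{ij}})$, where $M$ is positive and balanced and $|E_{ij}|\le1$.

Along the path $v\mapsto(M_{ij}e^{vE_{ij}})$, the logarithm of the Kronecker covariance is a row effect minus a column effect. These effects are smooth in $v$ by the implicit function theorem. Indeed, the Hessian of the objective is the Laplacian of a complete bipartite graph with positive weights, which is nonsingular once one effect is fixed. Differentiating the balance equations shows that the derivatives $a_i,b_j$ of the effects satisfy
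\begin{equation}\label{eq:ls}
\sum_jM_{ij}(a_i-b_j-E_{ij})=0\ \text{ for all }i,\qquad
\sum_iM_{ij}(a_i-b_j-E_{ij})=0\ \text{ for all }j,
\end{equation}
where $M$ now denotes the core at the current point of the path. Every positive balanced $M$ occurs at the start of a path. Hence the best Lipschitz constant is the supremum of $|a_i-b_j|$ over solutions of (\ref{eq:ls}) with $M$ positive and balanced and $|E_{ij}|\le1$. By symmetry, assume $p_1\le p_2$.

\emph{Upper bounds.} The column equations give $b_j=\sum_{i}M_{ij}(a_i-E_{ij})/p_1$. Substituting into the row equations,
\[
\sum_{i',j}M_{ij}M_{i'j}(a_i-a_{i'}-E_{ij}+E_{i'j})=0 .
\]
Sum this over the $l<p_1$ rows $i$ with the largest $a_i$. Terms with $i'$ in the same set cancel, so $a_i-a_{i'}\le2$ for some $i$ inside the set and some $i'$ outside it. Consecutive ordered values of $a$ therefore differ by at most 2. Since $\min a-1\le b_j\le\max a+1$, we obtain $|a_i-b_j|\le2p_1-1$.

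Now let $p_1=p_2$. Place row vertices at the points $a_i$ and column vertices at the points $b_j$. Give edge $(i,j)$ weight $M_{ij}/p_1$ and length $|a_i-b_j|$, so that each vertex has total weight one. List the vertices in decreasing order of position, and let $g_l$ be the gap between vertices $l$ and $l+1$. Add the equations (\ref{eq:ls}) for the rows among the first $l$ vertices, and subtract those for the columns among them. Only edges crossing gap $l$ remain, and the result shows that their weighted mean length is at most one. In particular $g_l\le1$.

Suppose $l$ is even. Let $u$ and $u'$ be the total weights of the crossing edges whose upper end is a row and a column, respectively. Then $u-u'$ is the number of rows minus the number of columns among the first $l$ vertices, which is even. So either $u=u'$ or $u+u'\ge2$. In both cases no single vertex carries more than half of the crossing weight. At least half of that weight must therefore cross gap $l-1$, and at least half must cross gap $l+1$. This gives
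\[
g_l+(g_{l-1}+g_{l+1})/2\le1 .
\]
Summing over $l=2,4,\ldots,2p_1-2$ and adding $(g_1+g_{2p_1-1})/2\le1$ yields $\sum_lg_l\le p_1$.

\emph{Sharpness.} If $p_1=p_2$, take $M_{ij}=\eta^{|i-j|}$ for $i\ne j$, and choose the diagonal to make $M$ balanced. Let $E_{ij}=1$ for $j\ge i$ and $E_{ij}=-1$ otherwise. As $\eta\to0$ the differences $a_i-b_j$ stay bounded, so the row equations give $a_i-b_i\to1$. Subtracting the first $i$ column equations from the first $i$ row equations and dividing by $\eta$ gives
\[
(a_i-b_{i+1}-1)-(a_{i+1}-b_i+1)\to0 .
\]
Hence $a_i-a_{i+1}\to1$ and $a_1-b_{p_1}\to p_1$.

If $r=p_2/p_1>1$, cut $[0,p_2]$ at the integers $\lfloor ir\rfloor+1$, $0\le i<p_1$, into intervals $J_0,\ldots,J_{p_1}$. Exactly one cut lies in the interior of each interval $R_i=[(i-1)r,ir]$. Form groups of columns of sizes $|J_0|,\ldots,|J_{p_1}|$, and for a column $j$ in group $l$ put
\[
M^0_{ij}=p_1|R_i\cap J_l|/|J_l|,\qquad a_i=2i,\qquad b_j=2l+1 .
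\]
The array $M^0$ is balanced. It is positive exactly when $l\in\{i-1,i\}$, so its support is connected and $|a_i-b_j|=1$ on the support. Thus $(a,b)$ solves (\ref{eq:ls}) for $M^0$ and $E_{ij}={\rm sign}(a_i-b_j)$, and $\max(a_i-b_j)=2p_1-1$. By connectedness the solution is unique up to a common shift and is continuous in $M$ at $M^0$. The positive arrays $M_{ij}=(1-\eta)M^0_{ij}+\eta$ with $\eta\to0$ complete the proof of item 1.

\emph{Item 2.} Now write the entries of $k(\Sigma')$ as $e^{a_i-b_j}$. The balance equations are
\[
e^{a_i}=\frac1{p_2}\sum_jM_{ij}e^{\delta E_{ij}+b_j},\qquad
e^{-b_j}=\frac1{p_1}\sum_iM_{ij}e^{\delta E_{ij}-a_i}.
\]
Let $\omega$ be the larger of the ranges of $a$ and $b$. Splitting $M_{ij}$ into $1/\kappa$ and a nonnegative remainder gives $e^\omega\le e^{2\delta}\{1/\kappa+(1-1/\kappa)e^\omega\}$. Hence $e^{-\omega}\ge1-2\kappa\delta\ge1/2$, and so $\omega\le3\kappa\delta$. Since $\min a-\delta\le b_j\le\max a+\delta$, we have $|a_i-b_j|\le\omega+\delta\le4\kappa\delta$.
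\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:core}]
By equivariance take $\Sigma=C$. Let $C'=D\Sigma'D$ with $D=k(\Sigma')^{-1/2}$. The spectrum of $D$ lies in $[e^{-\Lambda\delta/2},e^{\Lambda\delta/2}]$, and $\Vert\Sigma'-C\Vert\le(e^\delta-1)\Vert C\Vert$. Expanding the product gives the first claim, and the Courant--Fischer theorem gives the second.
\end{proof}

We next put the derivative of (\ref{eq:L}) in a form that treats $n\ge p$ and $n<p$ together. Let
\[
q=\min(n,p),\quad N=\max(n,p),\quad \beta=(q+1)/N\le2,\quad s=m+N,\quad t=N/s .
\]
Let $\hat x$ list the $q$ positive eigenvalues of $n\hat C$ in decreasing order. Their sum is $np=Nq$. The ratio of gamma functions in (\ref{eq:L}) equals $P_{n+p}/(P_nP_p)$, where $P_l=\prod_{j=1}^l\Gamma((m+j+1)/2)$, so it is symmetric in $n$ and $p$. Therefore $2\log L(m)=\ell(m;\hat x)$, where
\[
\ell(m;x)=2\sum_{j=1}^q\log\frac{\Gamma((s+j+1)/2)}{\Gamma((m+j+1)/2)}-Nq\log m-(s+q+1)\sum_{j=1}^q\log(1+x_j/m).
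\]
For $x\in[0,\infty)^q$ and a function $\varphi$, write $\xi_j=x_j/N-1$ and $\langle\varphi,x\rangle=\sum_j\varphi(\xi_j)/(\beta q)$. For $0\le t<1$ and $\xi\ge-1$, define
\[
\varphi_t(\xi)=(1-t)\xi^2\left\{\int_0^1\frac{2v\,dv}{(1+vt\xi)^2}+\frac{2\beta t}{1+t\xi}\right\},\qquad
\chi_t(\xi)=\frac{6(1-t)\xi^2}{1+t\xi}.
\]
Note that $\varphi_0(\xi)=\xi^2$ and that $\chi_t(\xi)$ is nonincreasing in $t$. Put $\hat t=N/(\hat m+N)$.

\begin{lemma}\label{lem:score}
We have $\varphi_t\le\chi_t$, and
\begin{equation}\label{eq:score}
\frac{2ms}{q(q+1)N}\,\ell'(m;x)=\theta(t)-\langle\varphi_t,x\rangle+\frac{2(1-t)}q\sum_j\xi_j,
\end{equation}
where $\theta(t)$ does not depend on $x$ and $1\le\theta(t)\le1+q/(m+q)$. A maximizer $\hat m\in(0,\infty]$ exists. If $\hat t>0$ then $\langle\varphi_{\hat t},\hat x\rangle=\theta(\hat t)$, and if $\hat t=0$ then $\langle\varphi_0,\hat x\rangle\le1$.
\end{lemma}

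\begin{proof}
With $\psi$ the digamma function,
\begin{equation}\label{eq:raw}
\ell'=\sum_j\left\{\psi\bigl(\tfrac{s+j+1}2\bigr)-\psi\bigl(\tfrac{m+j+1}2\bigr)-\log\bigl(1+\tfrac{x_j}m\bigr)\right\}
+\frac1m\Bigl\{(s+q+1)\sum_j\frac{x_j}{m+x_j}-Nq\Bigr\}.
\end{equation}
Substitute $m+x_j=s(1+u_j)$, where $u_j=t\xi_j$, and let
\[
\phi(u)=\log(1+u)-\frac u{1+u}=u^2\int_0^1\frac{v\,dv}{(1+vu)^2}.
\]
This gives
\[
\ell'=\int_m^s\sum_j\Bigl\{\tfrac12\psi'\bigl(\tfrac{z+j+1}2\bigr)-\frac1z+\frac{2j}{z^2}\Bigr\}dz
-\sum_j\Bigl\{\phi(u_j)+\frac{\beta tu_j^2}{1+u_j}-\beta tu_j\Bigr\}.
\]
The standard bounds $1/y+1/(2y^2)<\psi'(y)<1/(y-1/2)$ imply
\[
\frac1z-\frac j{z^2}\le\frac1{z+j}-\frac1{(z+j)(z+j+1)^2}\le\tfrac12\psi'\bigl(\tfrac{z+j+1}2\bigr)\le\frac1{z+j}.
\]
So the $j$th integrand lies between $j/z^2$ and $\{1+q/(m+q)\}j/z^2$. Since
\[
\int_m^s\sum_j\frac j{z^2}\,dz=\frac{q(q+1)N}{2ms}=\frac{\beta qt^2}{2(1-t)},
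\]
we obtain (\ref{eq:score}). The inequality $\varphi_t\le\chi_t$ follows from $\phi(u)\le u^2/(1+u)$.

At $x=\hat x$ the last term of (\ref{eq:score}) vanishes. As $m\to0$, $\ell=q(q+1)\log m+O(1)\to-\infty$. As $m\to\infty$, the right side of (\ref{eq:score}) tends to $1-\langle\varphi_0,\hat x\rangle$. Thus $\ell$ has a finite limit, and it is eventually decreasing if $\langle\varphi_0,\hat x\rangle>1$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Here $\beta=\gamma$, $1-\hat t=\hat w$, and the $\xi_j$ are the eigenvalues of $\hat C-I$. Since $0<1+vt\xi_j\le\Vert\hat C\Vert$, Lemma \ref{lem:score} gives
\[
2\ge\langle\varphi_{\hat t},\hat x\rangle\ge\hat w\hat\tau^2/(\gamma\Vert\hat C\Vert^2).
\]
The weight depends only on the spectrum of $\hat C$, so $\hat\Sigma$ is equivariant and we may take $k(\Sigma)=I$. Then $\rms{S-\Sigma}\le(e^\delta-1)\rms{\Sigma}\le(e^\delta-1)\sqrt p$. Also
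\begin{equation}\label{eq:toS}
\rms{\hat\Sigma-S}\le\Vert\hat K\Vert\,\hat w\hat\tau\le\Vert\hat K\Vert\min\bigl(\sqrt{2\gamma}\,\Vert\hat C\Vert,\ 2\gamma\Vert\hat C\Vert^2/\hat\tau\bigr).
\end{equation}
Finally, $\Vert\hat C\Vert\le p$, and $\Vert\hat K\Vert\le e^{\Lambda\delta}$ by Proposition \ref{prop:lip}.
\end{proof}

For Propositions \ref{prop:mle}--\ref{prop:oracle} we take $K=I$, by equivariance. The data matrix is then $X=[y_1\cdots y_n]=C^{1/2}Z$, where $Z$ has independent standard normal entries. The symbol $\lesssim$ hides constants that depend only on $(\kappa,\alpha)$. ``With high probability'' means outside an event whose probability can be made any given fraction of $\alpha$ by enlarging these constants and reducing $\epsilon_0\le1/2$. Note that $N\ge n\ge2/\epsilon^2$.

We use Gaussian concentration and the Gaussian Poincar\'e inequality \citep{blm}. We also use the fact that the singular values of $Z$ lie within $\sqrt q+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ \citep{ds}. Finally, a Lipschitz function applied to symmetric matrices through their eigenvalues has the same Lipschitz constant in Frobenius norm.

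\begin{proof}[Proof of Proposition \ref{prop:mle}]
On symmetric matrices define
\[
\Phi_1(B)=\frac1{np_2}\sum_iY_iBY_i^\top,\qquad \Phi_2(B)=\frac1{np_1}\sum_iY_i^\top BY_i,\qquad \bar\Phi_j=\E\Phi_j .
\]
Write $C=I/\kappa+(1-1/\kappa)C'$ with $C'\succeq0$. The population maps associated with $I$ annihilate traceless matrices. Those associated with $C'$ are positive, send $I$ to $I$ and preserve $\ntr$. They are therefore contractions in $\Vert\cdot\Vert$, and also in $\rms{\cdot}$ by Kadison's inequality $\Phi(B)^2\preceq\Phi(B^2)$. Hence, in both norms,
\begin{equation}\label{eq:gap}
\Vert\bar\Phi_j(B)\Vert\le(1-1/\kappa)\Vert B\Vert\qquad\text{if }\tr B=0 .
\end{equation}

\emph{Step 1: sampling error.} We claim that
\begin{equation}\label{eq:noise}
\E\Vert(\Phi_j-\bar\Phi_j)(B)\Vert\lesssim\epsilon\Vert B\Vert\ \text{ for fixed }B,\qquad
\E\sup_{\rms B\le1}\rms{(\Phi_j-\bar\Phi_j)(B)}\lesssim\epsilon .
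\end{equation}
By symmetry take $j=1$. For a unit vector $u$, $u^\top\Phi_1(B)u$ is a quadratic form in $Z$ of rank at most $np_2$ and norm at most $\kappa\Vert B\Vert/(np_2)$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^{p_1}$ points. Since $p_1/(np_2)\le\epsilon^2\le1$, this gives the first bound.

The supremum in the second bound is at most $\Vert\sum_i(Y_i\otimes Y_i-\E[Y_i\otimes Y_i])\Vert/(n\sqrt p)$. Let primes denote independent copies, and let $Z_i$ be standard normal $p_1\times p_2$ matrices. Symmetrizing and then rotating $(Y_i,Y_i')$ by $\pi/4$ bounds the expectation of this norm by $2\E\Vert\sum_iY_i\otimes Y_i'\Vert$. Since $C\preceq\kappa I$, Jensen's inequality bounds the latter by $2\kappa\E\Vert T\Vert$, where $T=\sum_iZ_i\otimes Z_i'$.

We now use the moment argument of \citet{pisier}, as do \citet{franks}. Let $\mu=\E\tr(Z_1Z_1^\top)^r$. By Wick's formula, the numbers $\E\tr(Z_{i_1}Z_{i_2}^\top\cdots Z_{i_{2r-1}}Z_{i_{2r}}^\top)$ lie in $[0,\mu]$ and sum to $n^r\mu$. The sum of their squares is $\E\tr(TT^\top)^r$. Taking $r=p_1+p_2$ gives
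\[
\E\Vert T\Vert\le\sqrt n\,\mu^{1/r}\le\sqrt n\,(p_1\E\Vert Z_1\Vert^{2r})^{1/r}\lesssim\sqrt n\,(p_1+p_2),
\]
which proves (\ref{eq:noise}).

Let $\mathcal G$ be the set of $X$ such that $\Vert X\Vert\le A_1\sqrt N$ and, for $j=1,2$, both $\Vert\Phi_j(I)-I\Vert$ and the supremum in (\ref{eq:noise}) are at most $A_1\epsilon$. For a large constant $A_1$, this set has high probability. We require $A_1\epsilon_0\le1/(2\kappa)$.

\emph{Step 2: a truncated fixed point.} Choose $\eta>0$, depending only on $\kappa$, so that
\[
\lambda=(1+\eta)^5\{1-1/(2\kappa)\}<1 .
\]
For $x\ge0$ let $f(x)$ be $1/x$ truncated to the interval $[(1+\eta)^{-1},1+\eta]$. This function is $(1+\eta)^2$-Lipschitz. On the convex set of matrices $F$ with spectrum in that interval, the map $F\mapsto F/\ntr F$ has derivative
\[
B\mapsto\{B-(\ntr B)I-(\ntr B)(F/\ntr F-I)\}/\ntr F,
\]
whose norm with respect to $\rms\cdot$ is at most $(1+\eta)^3$. So $g(M)=f(M)/\ntr f(M)$ is $(1+\eta)^5$-Lipschitz in $\rms\cdot$. In dimension $p_j$ it takes values in the convex set $\mathcal B_j=\{\Omega:0\preceq\Omega\preceq2I,\ \ntr\Omega=1\}$.

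For $X\in\mathcal G$, (\ref{eq:gap}) shows that
\[
(\Omega_1,\Omega_2)\mapsto\bigl(g(\Phi_1(\Omega_2)),\,g(\Phi_2(\Omega_1))\bigr)
\]
is a $\lambda$-contraction of $\mathcal B_1\times\mathcal B_2$ in the larger of the two rms distances. It moves $(I,I)$ by at most $2A_1\epsilon$. Its fixed point, denoted $(\Omega_1,\Omega_2)$ from now on, therefore satisfies $\rms{\Omega_j-I}\lesssim\epsilon$.

On $\mathcal G$ we have
\begin{equation}\label{eq:flat}
\Vert[Y_1\cdots Y_n]\Vert^2\le2np_2,\qquad\Vert[Y_1^\top\cdots Y_n^\top]\Vert^2\le2np_1 .
\end{equation}
Thus, for $\Vert B\Vert\le2$, replacing $X\in\mathcal G$ by $X'\in\mathcal G$ changes $\Phi_j(B)$ by $\lesssim\Vert X-X'\Vert_F/\sqrt{np}$ in rms norm. By the contraction property,
\begin{equation}\label{eq:sens}
\rms{\Omega_j(X)-\Omega_j(X')}\lesssim\Vert X-X'\Vert_F/\sqrt{np}.
\end{equation}
Extend $\Omega_j$ to all $X$ by Kirszbraun's theorem, followed by Euclidean projection onto $\mathcal B_j$. This preserves (\ref{eq:sens}). For a unit vector $u$, the function $u^\top\Omega_ju$ of $Z$ has Lipschitz constant $\lesssim\sqrt{p_j/(np)}$. Gaussian concentration and a net now give
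\[
\E\Vert\Omega_j-\E\Omega_j\Vert\lesssim p_j/\sqrt{np}\le\epsilon .
\]

\emph{Step 3: removing the truncation.} Let $M=\Phi_1(\Omega_2)$ and write
\[
M-I=\bar\Phi_1(\Omega_2-I)+(\Phi_1-\bar\Phi_1)(\E\Omega_2)+(\Phi_1-\bar\Phi_1)(\Omega_2-\E\Omega_2).
\]
With high probability, the second term has operator norm $\lesssim\epsilon$ by (\ref{eq:noise}). So does the third, because a positive map satisfies $\Vert\Phi(B)\Vert\le\Vert\Phi(I)\Vert\Vert B\Vert$. With $\omega=\max_j\Vert\Omega_j-I\Vert$, (\ref{eq:gap}) then gives
\[
\Vert M-I\Vert\le(1-1/\kappa)\omega+O(\epsilon).
\]
Moreover $|\ntr f(M)-1|\lesssim\rms{M-I}\lesssim\epsilon$ by Step 2. Hence
\[
\Vert\Omega_1-I\Vert\le\Vert f(M)-I\Vert+O(\epsilon)\le\lambda\omega+O(\epsilon).
\]
The same holds for $\Omega_2$, so $\omega\lesssim\epsilon$.

For small $\epsilon_0$ the truncation is therefore inactive. This means that $\Phi_1(\Omega_2)=h_1\Omega_1^{-1}$ and $\Phi_2(\Omega_1)=h_2\Omega_2^{-1}$ for scalars $h_j=1+O(\epsilon)$. Both scalars equal $\ntr\{(\Omega_2\otimes\Omega_1)S\}$. So $(h_1\Omega_1^{-1},\Omega_2^{-1})$ solves the sample version of (\ref{eq:k}), and $\hat K=h_1(\Omega_2\otimes\Omega_1)^{-1}$. The result follows.
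\end{proof}

The bound on the weight needs two more lemmas. The first is a by-product of the preceding proof, and the second describes the score when the core is the identity and $K$ is known.

\begin{lemma}\label{lem:gram}
Under the conditions of Proposition \ref{prop:mle}, $\Vert X^\top\hat K^{-1}X-pI_n\Vert_F^2\lesssim n^2N$ with high probability.
\end{lemma}

\begin{proof}
By (\ref{eq:flat}) and (\ref{eq:sens}), the map $X\mapsto(\Omega_2\otimes\Omega_1)X$ is $O(1)$-Lipschitz on $\mathcal G$ in Frobenius norm. Hence $F(X)=X^\top(\Omega_2\otimes\Omega_1)X$ is $O(\sqrt N)$-Lipschitz on $\mathcal G$. For orthogonal $Q$, the set $\mathcal G$ is invariant under $X\mapsto XQ$, and $F(XQ)=Q^\top F(X)Q$ there. Following \citet{hecheng}, extend $F$ by Kirszbraun's theorem and replace it with the Haar average of $QF(XQ)Q^\top$. This changes neither its values on $\mathcal G$ nor the bound on its Lipschitz constant, and it makes $\E F$ a multiple of $I_n$.

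The Poincar\'e inequality, applied to each entry, gives $\E\Vert F-\E F\Vert_F^2\lesssim n^2N$. With high probability $X^\top\hat K^{-1}X=F/h_1$. This matrix has trace $np$, so the multiple of $I_n$ nearest to it is $pI_n$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $x^0$ list the $q$ positive eigenvalues of $Z^\top Z$. For $0<t<1$,
\[
\E\langle\varphi_t,x^0\rangle\le\theta(t)-\frac t{45}+\frac4q,\qquad
\E\langle\chi_t,x^0\rangle\le\frac6t\sqrt{\frac{m+1}N}.
\]
\end{lemma}

\begin{proof}
Let $V_i$ consist of the first $i$ rows of a $q\times N$ standard normal matrix, so that $x^0$ has the law of the spectrum of $V_qV_q^\top$. Put $G=(mI+V_iV_i^\top)^{-1}$, $H=I-mG$ and $a_i=\E\tr H$, with $a_0=0$. Gaussian integration by parts applied to $\tr H=\tr(V_i^\top GV_i)$ gives $a_i=\E[(N-\tr H)\tr G-\tr(GH)]$. Multiplying by $m$ and rearranging,
\begin{equation}\label{eq:stein}
(s+i+1)a_i=Ni+\E(\tr H)^2+\E\tr(H^2).
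\end{equation}
In particular $a_i\ge Ni/(s+i+1)$, and the last term of (\ref{eq:raw}) has expectation at least $a_q^2/m$.

Adding a row $z^\top$ to $V_i$ increases $\log|I+V_i^\top V_i/m|$ by $\log\{1+z^\top(mI+V_i^\top V_i)^{-1}z\}$. By Jensen's inequality, the expected increase is at most $\log\{(s-a_i)/m\}$. Using $\psi'(y)>1/y$ in (\ref{eq:raw}), we get
\[
\E\ell'(m;x^0)\ge\frac{a_q^2}m-\sum_{i=0}^{q-1}\log\frac{(s-a_i)(m+i+2)}{m(s+i+2)}.
\]
The $i$th logarithm is at most
\[
\frac{N(i+2)-a_i(m+i+2)}{m(s+i+2)}\le\frac{2N}{ms}+\frac{N^2i}{m(s+1+i)^2}.
\]
Let $v=q/(s+q+1)$, so that $q/(3s)\le v\le1/2$ and $a_q\ge Nv$. As $y/(s+1+y)^2$ is increasing on $[0,q]$,
\[
\sum_{i=0}^{q-1}\frac i{(s+1+i)^2}\le\int_0^q\frac{y\,dy}{(s+1+y)^2}=-\log(1-v)-v\le\tfrac45v^2 .
\]
Therefore $\E\ell'\ge N^2q^2/(45ms^2)-2Nq/(ms)$. Since $\E\sum_j\xi_j=0$, the first claim follows from (\ref{eq:score}).

For the second claim, write $a=a_q$. Again using $\E\sum_j\xi_j=0$,
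\[
\E\sum_j\frac{t^2\xi_j^2}{1+t\xi_j}=\E\sum_j\frac s{m+x_j^0}-q=\frac{Nq-sa}m .
\]
The two expectations in (\ref{eq:stein}) sum to at least $(1+1/q)a^2$. Hence $Nq-sa\le(q+1)a(1-a/q)$, and since $a\le q$ this gives $\E\langle\chi_t,x^0\rangle\le6(1-a/q)/t$. Equation (\ref{eq:stein}) also gives $(q-a)(N-a)\le(m+1)a$, and so $(1-a/q)^2\le(m+1)/N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weight}]
Let $\mathcal F$ be the class of twice continuously differentiable functions on $[-1,\infty)$ with $\varphi(0)=\varphi'(0)=0$ and $|\varphi''|\le1$. Put $\Delta=\epsilon/\sqrt\beta$. We first show that, with high probability,
\begin{equation}\label{eq:transfer}
\sup_{\varphi\in\mathcal F}\bigl|\langle\varphi,\hat x\rangle-\E\langle\varphi,x^0\rangle\bigr|\lesssim\Delta+\Delta^2+n\tau^2/q .
\end{equation}

Let $x$ list the positive eigenvalues of $X^\top X=Z^\top CZ$ in decreasing order. Take a singular value decomposition $Z=UD^{1/2}V^\top$, where $D={\rm diag}(x^0)$ and $U$ is a uniformly distributed $p\times q$ orthonormal frame independent of $D$. Then $x$ is the spectrum of $D+B$, where $B=D^{1/2}U^\top(C-I)UD^{1/2}$. Because $\tr(C-I)=0$,
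\[
\E[B\mid D]=0,\qquad \E\Vert B\Vert_F^2=\E\Vert Z^\top(C-I)Z\Vert_F^2=n(n+1)p\tau^2 .
\]
For $\varphi\in\mathcal F$, the gradient $\varphi'(M)$ of $M\mapsto\tr\varphi(M)$ is 1-Lipschitz. In an expansion at $D/N-I$ the linear term has mean zero, and so
\begin{equation}\label{eq:second}
|\E\langle\varphi,x\rangle-\E\langle\varphi,x^0\rangle|\le\frac{\E\Vert B\Vert_F^2}{2N^2\beta q}\le\frac{n\tau^2}q .
\end{equation}
A direct calculation gives $\E\langle\varphi_0,x^0\rangle=1$, so in particular $\E\langle\varphi_0,x\rangle\le1+2n\tau^2/q$.

Each $\sqrt{x_j}$ is a $\sqrt\kappa$-Lipschitz function of $Z$. The Poincar\'e inequality therefore gives
\[
\sum_j{\rm Var}(x_j)\le4\kappa\sum_j\E x_j=4\kappa Nq\lesssim\epsilon^2N^2q .
\]
By Proposition \ref{prop:mle}, with high probability $|\hat x_j-x_j|\lesssim\epsilon x_j\lesssim\epsilon N$ for all $j$. Let $x'$ be an independent copy of $x$, and let $\E'$ average over $x'$ alone. It follows that, with high probability,
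\[
\frac1{\beta q}\E'\sum_j\frac{(\hat x_j-x_j')^2}{N^2}\lesssim\Delta^2 .
\]
Now use $|\varphi(\xi)-\varphi(\xi')|\le|\xi'||\xi-\xi'|+|\xi-\xi'|^2/2$ and the Cauchy--Schwarz inequality. Simultaneously for all $\varphi\in\mathcal F$,
\[
|\langle\varphi,\hat x\rangle-\E\langle\varphi,x\rangle|\lesssim\Delta(1+n\tau^2/q)^{1/2}+\Delta^2 .
\]
Together with (\ref{eq:second}), this proves (\ref{eq:transfer}).

We next show that
\begin{equation}\label{eq:that}
\hat t\lesssim\zeta,\qquad\text{where }\zeta=\Delta+n\tau^2/q .
\end{equation}
Since $\hat t\le1$, we may assume that $\zeta$ is below a small constant. Let $t_1=1000/1001$, and take $\epsilon_0$ small enough that $N\ge1000$. The functions $\chi_{t_1}$ and $\varphi_t$, $t\le t_1$, belong to a fixed multiple of $\mathcal F$. This is because $u^2/(1+u)$ and $\phi(u)$ have second derivatives $2/(1+u)^3$ and $(1-u)/(1+u)^3$, which are bounded for $u\ge-t_1$.

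Lemma \ref{lem:null} gives $\E\langle\chi_{t_1},x^0\rangle<1/2$. So by (\ref{eq:transfer}), for all $t\ge t_1$,
\[
\langle\varphi_t,\hat x\rangle\le\langle\chi_{t_1},\hat x\rangle<1\le\theta(t).
\]
Hence $\hat t<t_1$ by Lemma \ref{lem:score}. If $\hat t>0$, the same two lemmas and (\ref{eq:transfer}) give
\[
\theta(\hat t)=\langle\varphi_{\hat t},\hat x\rangle\le\theta(\hat t)-\hat t/45+4/q+O(\zeta).
\]
As $\Delta^2\ge2/(q+1)\ge1/q^2$, this proves (\ref{eq:that}).

It remains to pass from $\hat t$ to $\hat w$. If $p\le4n$, then $\beta$ and $q/n$ are both of order $\gamma$, and $1-\hat w\le\hat t$. In this case (\ref{eq:that}) is the desired bound.

If $p>4n$, then with high probability the smallest singular value of $Z$ is at least $\sqrt p/4$, so that $\min_j\hat x_j/N\gtrsim1$. Lemma \ref{lem:gram} gives $\langle\varphi_0,\hat x\rangle\lesssim1$. Thus either $\hat t=0$, or $1\le\langle\chi_{\hat t},\hat x\rangle\lesssim1-\hat t$. Since now $q=n$ and $\beta\ge1/\gamma$,
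\[
1-\hat w\le\frac n{\hat m}=\frac np\,\frac{\hat t}{1-\hat t}\lesssim\frac{\epsilon\sqrt\gamma+\tau^2}\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
We have $\E\rms{S-C}^2=\gamma+\tau^2/n\le2\gamma$. Suppose first that $\tau^2\le\kappa\gamma$, so that $\rho$ is of order $\tau^2$. Then $\rms{S-I}\lesssim\sqrt\gamma$ with high probability. Applying Propositions \ref{prop:mle} and \ref{prop:weight} to
\[
\hat\Sigma-C=(I-C)+(1-\hat w)(S-I)+\hat w(\hat K-I)
\]
gives
\begin{equation}\label{eq:small}
|\loss(\hat\Sigma,C)^{1/2}-\tau|\lesssim\tau^2/\sqrt\gamma+\epsilon .
\end{equation}
If instead $\tau^2>\kappa\gamma$, then $\rho$ is of order $\gamma$, and $\gamma<1$. With high probability $\Vert\hat K\Vert$ and $\Vert\hat C\Vert$ are bounded, so (\ref{eq:toS}) gives $\loss\lesssim\gamma$. These two bounds prove item 1.

In item 2, the condition $\epsilon^2=o(\rho)$ forces $\epsilon\to0$ and $p\to\infty$, because $\epsilon^2\ge2/n$ and $\rho\le\min(\kappa,\gamma)$. Passing to subsequences, assume that $\tau^2/\gamma\to b\in[0,\infty]$. If $b=0$, the claim follows from (\ref{eq:small}). Otherwise the hypotheses imply $\gamma\to0$.

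In that case the Poincar\'e inequality gives ${\rm Var}(\Vert S-C\Vert_F)\le4\kappa\E\Vert X\Vert^2/n^2\lesssim1/n$, whereas $\E\Vert S-C\Vert_F^2\sim p^2/n$. Also, $\ntr\{(S-C)(C-I)\}$ has mean zero and variance at most $2\kappa^2\tau^2/(np)=o(\tau^2\gamma)$. So, uniformly in real $u$ and $v$,
\begin{equation}\label{eq:pyth}
\rms{u(S-C)+v(C-I)}^2=(1+o_P(1))(u^2\gamma+v^2\tau^2).
\end{equation}
Since $\Vert\hat C-S\Vert=O_P(\epsilon)$, it follows that $\hat\tau^2=(1+o_P(1))(\gamma+\tau^2)$.

If $b=\infty$, then (\ref{eq:toS}) gives $\rms{\hat\Sigma-S}=o_P(\sqrt\gamma)$, and the claim follows from (\ref{eq:pyth}).

If $0<b<\infty$, then $\Vert C-I\Vert\to0$ by hypothesis, and so $\Vert\hat C-I\Vert=o_P(1)$. As $\langle\varphi_0,\hat x\rangle=\hat\tau^2/\gamma\to1+b$ in probability, Lemma \ref{lem:score} shows that $\hat t>0$ with probability tending to one, and that
\[
\theta(\hat t)=\langle\varphi_{\hat t},\hat x\rangle=(1+o_P(1))\,\hat w\,(1+b).
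\]
Since $\theta\ge1$, the weight is bounded away from zero. Then $q/\hat m\le\gamma/\hat w\to0$, so $\theta(\hat t)\to1$ and $\hat w\to1/(1+b)$ in probability. Apply (\ref{eq:pyth}) with $(u,v)=(1-\hat w,-\hat w)$, and note that $\rms{\hat K-I}=o_P(\sqrt\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
We start with a Bayesian bound in an unstructured $d$-dimensional problem. Let $d\to\infty$ and $d/m\to0$, and draw $\Sigma=mW^{-1}$, where $W$ is a standard Wishart matrix with $\nu=m+d+1$ degrees of freedom. With $G=W/\nu-I$, we have $\Vert G\Vert=O_P(\sqrt{d/m})$ and $\Vert\Sigma-I+G\Vert=O_P(d/m)$. As in (\ref{eq:pyth}), $\rms G^2=(1+o_P(1))d/m$. The component of $G$ along any independent direction of unit rms norm has mean square at most $2/(\nu d)$. Hence, for any matrix $B$ independent of $\Sigma$,
\[
\rms{B-\Sigma}^2\ge(1-o_P(1))d/m .
\]

Now observe $n'$ independent $N_d(0,\Sigma)$ vectors with sample covariance $S$, and put $P=(n'S+mI)/(m+n')$. By conjugacy, $P^{-1/2}\Sigma P^{-1/2}$ is independent of the data and has the law above with $m+n'$ in place of $m$. Both this matrix and $\Sigma$ tend to $I$ in operator norm, so $P$ does too. Therefore every estimator satisfies
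\begin{equation}\label{eq:bayes}
\rms{\tilde\Sigma-\Sigma}^2\ge(1-o_P(1))\,d/(m+n').
\end{equation}

We deduce that
\begin{equation}\label{eq:lower}
R\ge(1-o(1))\rho\qquad\text{if } p\to\infty,\ \tau\to0\text{ and }\tau=o(\kappa-1).
\end{equation}
We may assume $\tau>0$. Fix $\eta>0$ and use the prior with $d=p$ and $m=\lceil(1+\eta)p/\tau^2\rceil$. Item 2 of Proposition \ref{prop:lip}, applied at the identity, shows that $\Vert k(\Sigma)-I\Vert$ and $\Vert c(\Sigma)-I\Vert$ are $O_P(\tau)$. Let $J(M)=\tr M-\log|M|-p$. The minimizing property of $k$ gives $J(c(\Sigma))\le J(\Sigma)$. Near the identity, $J(M)=\{1+O(\Vert M-I\Vert)\}\Vert M-I\Vert_F^2/2$. Hence $\rms{c(\Sigma)-I}^2\le(1+o_P(1))p/m$, and $\Sigma\in\Theta(\kappa,\tau)$ with prior probability tending to one. Moreover $\loss(\tilde\Sigma,\Sigma)=(1+o_P(1))\rms{\tilde\Sigma-\Sigma}^2$. So (\ref{eq:bayes}) gives $R\ge(1-o(1))\rho/(1+\eta)$, which proves (\ref{eq:lower}).

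Item 2 now follows. Its lower bound is (\ref{eq:lower}). For the upper bound, take any sequence of populations in $\Theta(\kappa,\tau)$, and let $\rho'\le\rho$ be their own oracle values. Along subsequences with $\rho'/\rho\to0$, apply item 1 of Proposition \ref{prop:oracle}. Along subsequences with $\rho'/\rho$ bounded away from zero, apply item 2 of that proposition. In both cases $\loss\le(1+o_P(1))\rho$.

Suppose that the lower bound in item 1 fails. Then there is a sequence with $\epsilon\le1$, and there are numbers $\zeta\to0$, such that $R=o(\zeta^2(\rho+\epsilon^2))$. We may assume that $p_1\ge p_2$, and that $p$ is either constant or tends to infinity.

If $p\to\infty$, then (\ref{eq:lower}) at radius $\zeta\tau$ gives $R\ge(1-o(1))\zeta^2\rho$. Next consider the submodel $\Sigma=I\otimes\Sigma_1$, in which the $np_2$ observed columns are independent $N_{p_1}(0,\Sigma_1)$ vectors. Projecting an estimate onto matrices of the form $I\otimes B$ does not increase its rms error. So (\ref{eq:bayes}) with $d=p_1$, $n'=np_2$ and $m=\lceil np_2/\zeta^2\rceil$ gives $R\ge(1-o(1))\zeta^2\epsilon^2/2$. Together the two bounds give a contradiction.

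If $p$ is constant, compare $\Sigma=I$ with $\Sigma=(1+h)I$, where $h=(1-2\alpha)/\sqrt{np}$. The Kullback--Leibler divergence is at most $nph^2/4$, so by Pinsker's inequality the total variation distance is less than $1-2\alpha$. No estimate has loss below $h^2/9$ at both points. Thus $R\ge h^2/9$, while $\rho+\epsilon^2=O(1/n)$. This is again a contradiction.

The bound on $\hat R$ follows from Proposition \ref{prop:oracle}, since $\rho$ is increasing in $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Item 2 implies item 3 by Proposition \ref{prop:oracle}, and item 3 implies item 1. Item 1 implies $R\to0$. If $\epsilon>1$, then raising $n$ to $\lceil p_1/p_2+p_2/p_1\rceil$ cannot increase $R$ and puts $\epsilon^2$ in $[2/3,1]$, so $R\ge2a/3$ by Proposition \ref{prop:minimax}. Hence $\epsilon\le1$ eventually, and the same proposition gives $\rho+\epsilon^2\to0$, which is item 2.
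\end{proof}

\end{document}
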